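# An Elementary Proof of the Critical-Radius Regret Bound for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of van der Laan (2026) bounds the regret of empirical risk minimization (ERM), with high probability, by a squared critical radius plus a confidence term of order $1/n$. Its standard proof rests on Talagrand's concentration inequality. We prove the theorem from first principles, with explicit constants and a smaller confidence term. The key step is an inequality for a single observation: the log-exponential moment of a maximum is at most a variance term plus the expected maximum with the noise doubled. Applying it to each observation in turn supplies all the concentration that is needed, and one rescaling finishes the proof.

We also consider the same paper's result on in-sample nuisance estimation. We show by example that its stated bound can fail by a logarithmic factor, and we prove a corrected version that preserves the oracle rates for Hölder and Sobolev classes.

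## 1 Introduction

An empirical risk minimizer $\hat f_n$ minimizes an average loss over a class $\mathcal F$. Its quality is measured by its regret $R(\hat f_n)-R(f_0)$, where $R$ is the expected loss and $f_0$ minimizes $R$ over $\mathcal F$. The main result of van der Laan (2026, Theorem 3) concerns losses bounded by $M$ that satisfy a Bernstein condition with constant $c$. It states that, with probability at least $1-\eta$,
$$
R(\hat f_n)-R(f_0)\lesssim c\Bigl[\delta_n^2+M^2\frac{\log(1/\eta)}{n}\Bigr],
$$
where $\delta_n$ is a critical radius of the loss-difference class. Bounds of this type are due to Bartlett et al. (2005), Bartlett and Mendelson (2006), and Koltchinskii (2006).

The difficulty is that $\delta_n$ controls only the expectation of a supremum, whereas the conclusion needs a variance-sensitive exponential tail. All of these works obtain the tail by citing a form of Talagrand's (1996) inequality. We obtain it from the one-observation bound
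$$
\log \mathbb E\exp\max_h\{a_h+h(Z)\}\le \mathbb E\max_h\{a_h+2h(Z)\}+\max_h \mathbb E h(Z)^2,
$$
valid for centered functions $h\le 1/2$ and arbitrary constants $a_h$. This bound holds because $e^x$ has slope less than $2$ for $x\le 1/2$. Since the $a_h$ are arbitrary, they can carry the other $n-1$ observations. The resulting proof of the regret bound uses only calculus and the inequalities of Jensen and Markov.

The same tool applies to ERM with in-sample nuisance estimation, the subject of Theorem 9 of van der Laan (2026). That statement needs a correction, which we give separately.

**Related work.** Talagrand's inequality has several proofs besides the original. These use tensorization of entropy and a differential inequality (Ledoux, 1996; Bousquet, 2002; Klein and Rio, 2005), reduction to concentration on the discrete cube (Panchenko, 2003), or infimum convolution (Samson, 2007). Ledoux (2019) gives a streamlined account of the first approach. Marchina (2021) studies suprema through martingales and comparison inequalities. Kanade et al. (2022) obtain risk bounds without Talagrand's inequality, relying on an exponential Efron–Stein inequality instead. Our argument needs none of these intermediate theorems.

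**Scope and attribution.** The tail bound in Theorem 1 is known: up to constants, it follows from Bousquet (2002). What is new, to our knowledge, is its proof through Lemmas 1 and 2. Several devices are borrowed. Changing one coordinate at a time under an arbitrary offset is how contraction inequalities are proved (Ledoux and Talagrand, 1991; Maurer, 2016), and it is close to the tensorization in Maurey (1991) and Samson (2007). Comparison with a leave-one-out maximizer, and slope bounds for the exponential, appear within the entropy argument of Klein and Rio (2005). Rescaling to a fixed regret level comes from Bartlett and Mendelson (2006).

**Organization.** Section 2 fixes notation, Section 3 proves the concentration bound, and Section 4 states the regret theorem. Sections 2–3 and Appendix A.1 contain its entire proof. Section 5 and Appendix A.2 treat nuisance estimation.

## 2 Preliminaries

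### 2.1 Problem setup and notation

Let $Z,Z_1,\dots,Z_n$ be i.i.d. with law $P$. Write $Ph=\mathbb Eh(Z)$, $P_nh=n^{-1}\sum_i h(Z_i)$, and $\|h\|=(Ph^2)^{1/2}$. Given a loss $\ell$ and a class $\mathcal F$, let $f_0$ minimize $R(f)=P\ell(\cdot,f)$ and let $\hat f_n$ minimize $P_n\ell(\cdot,f)$ over $\mathcal F$. Set $\operatorname{Reg}(f)=R(f)-R(f_0)$ and
$$
\mathcal F_\ell=\{\ell(\cdot,f_0)-\ell(\cdot,f):f\in\mathcal F\},\qquad
\overline{\mathcal F}_\ell=\{h-Ph:h\in\mathcal F_\ell\}.
$$
We adopt the usual measurability convention that each supremum over a function class can be computed along a fixed countable subclass.

### 2.2 Localized Rademacher complexity

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the data. For a uniformly bounded class $\mathcal H$, define
$$
\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\epsilon_ih(Z_i),\qquad
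\mathfrak R_n(\mathcal H,\delta)=\mathfrak R_n(\{h\in\mathcal H:\|h\|\le\delta\}).
$$
Let $\operatorname{star}(\mathcal H)=\{th:h\in\mathcal H,\ 0\le t\le1\}$, and call $\mathcal H$ star-shaped if it equals this hull.

We use two standard facts. First, if $P_n'$ is the empirical measure of an independent sample $Z_1',\dots,Z_n'$, then Jensen's inequality and symmetry give
$$
\mathbb E\sup_h(P_n-P)h\le\mathbb E\sup_h(P_n-P_n')h
=\mathbb E\sup_h\frac1n\sum_i\epsilon_i\{h(Z_i)-h(Z_i')\}\le2\mathfrak R_n(\mathcal H).\tag{1}
$$
Second, if $\mathcal H$ is star-shaped and $\mathfrak R_n(\mathcal H,\delta)\le K\delta^2$, then
$$
\mathfrak R_n(\mathcal H,r)\le K\delta r\qquad\text{for all }r\ge\delta,\tag{2}
$$
because multiplication by $\delta/r$ maps the members of norm at most $r$ to members of norm at most $\delta$.

## 3 Concentration, one observation at a time

### 3.1 Warm-up: a single observation

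**Lemma 1 (Doubling the noise).** Let $\mathcal H$ be a finite class whose members satisfy $Ph=0$, $Ph^2\le\sigma^2$, and $h\le1/2$ almost surely. For any real numbers $(a_h)_{h\in\mathcal H}$,
$$
\log\mathbb E\exp\max_h\{a_h+h(Z)\}\le\mathbb E\max_h\{a_h+2h(Z)\}+\sigma^2.
$$

*Proof.* Adding a constant to every $a_h$ shifts both sides equally, so assume $\max_h a_h=a_{h_0}=0$. Put $X=h_0(Z)$ and $Y=\max_h\{a_h+h(Z)\}$. Then $X\le Y\le1/2$. On $(-\infty,1/2]$, the first two derivatives of $e^x$ are less than $2$, so
$$
e^Y\le e^X+2(Y-X)\le 1+X+X^2+2(Y-X).
$$
Since $\mathbb EX=0$, we get $\log\mathbb Ee^Y\le\mathbb Ee^Y-1\le\mathbb E[2Y]+\sigma^2$. Finally, $2Y\le\max_h\{a_h+2h(Z)\}$ because every $a_h\le0$. ∎

### 3.2 From one observation to the sample

**Lemma 2 (Exponential moment of the supremum).** For $\mathcal H$ as in Lemma 1, the variable $W=\max_h\sum_{i=1}^nh(Z_i)$ satisfies
$$
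\log\mathbb Ee^W\le2\,\mathbb EW+n\sigma^2.
$$

*Proof.* For $0\le k\le n$, define
$$
V_k=\max_h\Bigl\{\sum_{i\le k}h(Z_i)+2\sum_{i>k}h(Z_i)\Bigr\},\qquad U_k=\mathbb E[V_k\mid Z_1,\dots,Z_k].
$$
Thus $U_0=2\,\mathbb EW$ and $U_n=W$. Let $\mathbb E_k$ integrate over $Z_k$ alone, and put $D_k=V_k-\mathbb E_kV_{k-1}$. Lemma 1, with $a_h=\sum_{i<k}h(Z_i)+2\sum_{i>k}h(Z_i)$, says that $\mathbb E_ke^{D_k}\le e^{\sigma^2}$.

By independence, $U_k-U_{k-1}=\mathbb E[D_k\mid Z_1,\dots,Z_k]$. Jensen's inequality therefore gives
$$
\mathbb E[e^{U_k-U_{k-1}}\mid Z_1,\dots,Z_{k-1}]\le\mathbb E[e^{D_k}\mid Z_1,\dots,Z_{k-1}]\le e^{\sigma^2}.
$$
Hence $\mathbb Ee^{U_k}\le e^{\sigma^2}\mathbb Ee^{U_{k-1}}$ for $k=1,\dots,n$, which proves the claim. ∎

**Theorem 1 (High-probability maximal inequality).** Let $\mathcal H$ be uniformly bounded, with $h-Ph\le B$ almost surely and $\operatorname{Var}h(Z)\le\sigma^2$ for each $h\in\mathcal H$. Fix $0<\lambda\le1/(2B)$ and $u>0$. With probability at least $1-e^{-u}$,
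$$
\sup_{h\in\mathcal H}(P_n-P)h\le4\mathfrak R_n(\mathcal H)+\lambda\sigma^2+\frac{u}{\lambda n}.
$$

*Proof.* Lemma 2 extends to countable classes by monotone convergence. Apply it to the functions $\lambda(h-Ph)$, for which $W=\lambda n\sup_h(P_n-P)h$. By Markov's inequality for $e^W$, we have $W\le2\,\mathbb EW+n\lambda^2\sigma^2+u$ with probability at least $1-e^{-u}$. Divide by $\lambda n$ and use (1). ∎

## 4 Regret via localized Rademacher complexity

We work under the hypotheses of Theorem 3 of van der Laan (2026).

**A1)** *(Bernstein condition.)* For some $c\ge1$, every $f\in\mathcal F$ satisfies $\operatorname{Var}\{\ell(Z,f)-\ell(Z,f_0)\}\le c\operatorname{Reg}(f)$.

**A2)** *(Bounded loss.)* For some $M\ge1$, every $f\in\mathcal F$ satisfies $\|\ell(\cdot,f)\|_\infty\le M$.

That theorem allows a universal constant in the critical inequality, which we call $K$.

**Theorem 2 (Regret bound for ERM).** Assume A1 and A2. Fix $K\ge1$, $\delta_n>0$, and $\eta\in(0,1)$, and set
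$$
\rho=128K^2c\,\delta_n^2+32(c\vee M)\frac{\log(1/\eta)}{n}.
$$
Then $\operatorname{Reg}(\hat f_n)\le\rho$ with probability at least $1-\eta$ in each of the following cases.

1. *(Centered class.)* $\mathfrak R_n(\operatorname{star}(\overline{\mathcal F}_\ell),\delta_n)\le K\delta_n^2$.
2. *(Uncentered class.)* $\mathfrak R_n(\operatorname{star}(\mathcal F_\ell),\delta_n)\le K\delta_n^2$, and either $\rho\le1$ or $\Pr\{\operatorname{Reg}(\hat f_n)\le1\}\ge1-\eta$.

This contains both assertions of the original theorem. Since $c\vee M\le cM^2$, case 1 gives
$$
\operatorname{Reg}(\hat f_n)\le128K^2c\Bigl[\delta_n^2+M^2\frac{\log(1/\eta)}n\Bigr]
$$
with probability at least $1-\eta$, which is the first assertion. When this bound is at most $1$, we have $\Pr\{\operatorname{Reg}(\hat f_n)\le1\}\ge1-\eta$. Case 2 then permits any radius satisfying the uncentered critical inequality, which is the second assertion.

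The proof, in Appendix A.1, shrinks each loss difference with regret above $\rho$ until its mean is exactly $-\rho$. One application of Theorem 1 shows that all the shrunken functions have negative empirical mean, so none of them can come from $\hat f_n$.

**Remark (Uniform local concentration).** The intermediate Theorems 2 and 10 of van der Laan (2026) are not needed, but they also follow. Let $\mathcal H$ be star-shaped and bounded by $M\ge1$, with $\mathfrak R_n(\mathcal H,\delta_n)\le\delta_n^2$. Put $r^2=\delta_n^2+M\log(1/\eta)/n$. By (2) and Theorem 1 with $\lambda=1/(4M)$, the supremum of $(P_n-P)h$ over $\|h\|\le r$ is at most $9r^2$ with probability at least $1-\eta$. On that event, rescaling gives $(P_n-P)h\le9r(r\vee\|h\|)$ for every $h\in\mathcal H$.

## 5 ERM with nuisance components

### 5.1 In-sample nuisance estimation

Now let the loss $\ell_g$ depend on a nuisance function $g\in\mathcal G$, and let $\hat g\in\mathcal G$ be computed from $Z_1,\dots,Z_n$. Let $\hat f_n$ and $\hat f_0$ minimize $P_n\ell_{\hat g}(\cdot,f)$ and $R(f;\hat g)=P\ell_{\hat g}(\cdot,f)$, respectively, over $\mathcal F$. Fix $\eta\in(0,1/2)$ and assume the following.

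**B1)** *(Curvature.)* $\mathcal F$ is convex, and $R(f;\hat g)-R(\hat f_0;\hat g)\ge\kappa\|f-\hat f_0\|^2$ on $\mathcal F$ for some $\kappa>0$.

**B2)** *(Product loss.)* $\ell_g(z,f)=m_1(z,f)m_2(z,g)+r_1(z,f)+r_2(z,g)$, where $m_1$ and $r_1$ are $L$-Lipschitz in $f(z)$, and $m_2$ is $L$-Lipschitz in $g(z)$. The classes $\mathcal F,\mathcal G$ and the function $m_2$ are bounded in absolute value by $M$.

**B3)** *(Interpolation.)* For some $\beta\ge1/2$, all $f,f'\in\mathcal F$ satisfy $\|f-f'\|_\infty\le c_\infty\|f-f'\|^{1-1/(2\beta)}$.

**B4)** *(Nuisance error.)* For a fixed $g_0\in\mathcal G$, we have $\|\hat g-g_0\|\le\varepsilon_{\rm nuis}$ with probability at least $1-\eta/2$.

**B5)** *(Critical radii.)* $\mathfrak R_n(\mathcal F-\mathcal F,\delta_{\mathcal F})\lesssim\delta_{\mathcal F}^2$, $\mathfrak R_n(\operatorname{star}(\mathcal G-\mathcal G),\delta_{\mathcal G})\lesssim\delta_{\mathcal G}^2$, and $n\delta_{\mathcal F}^2\gtrsim\log(1/\eta)$, where $\delta_{\mathcal F},\delta_{\mathcal G}>0$.

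Implicit constants may now depend on $\kappa,L,M,c_\infty,\beta$. Define
$$
s_n^2=\delta_{\mathcal F}^2+(\delta_{\mathcal G}^2+\delta_{\mathcal G}\varepsilon_{\rm nuis})^{4\beta/(2\beta+1)}.
$$
Theorem 9 of van der Laan (2026) asserts that $\|\hat f_n-\hat f_0\|\lesssim s_n$ with probability at least $1-\eta$. It uses the bound on $m_2$ implicitly, and it further requires both radii to be at least of order $M[\{\log(1/\eta)+\log\log(eMn)\}/n]^{1/2}$. Its proof applies contraction to increments $\varphi(f)-\varphi(f')$ with both endpoints varying. Such an increment need not be a function of $f-f'$, and the conclusion can fail.

**Example 1 (A logarithmic loss).** Take $n$ large, $\eta=1/4$, $w=n^{-9/20}$, and $N=\lfloor n^{1/20}\rfloor$. Let $Z$ be uniform on $\{-1,1\}^N$. Let $\mathcal F=\mathcal G$ consist of the constants in $[0,1]$, and set
$$
\ell_g(z,f)=(f-g)^2+\sum_{j=1}^Nz_j\,(w-|f-2jw|)_+.
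$$
Let $S$ be the largest of the $N$ coordinatewise sample means, attained at coordinate $J$. Take $\hat g=2Jw$ and $g_0=0$.

Here $R(f;g)=(f-g)^2$, so $\hat f_0=\hat g$. With $m_1=f$ and $m_2=-2g$, Conditions B1–B4 hold for $\kappa=\beta=c_\infty=1$, $L=3$, $M=2$, and $\varepsilon_{\rm nuis}=2n^{-2/5}$. Both localized complexities at radius $\delta$ are at most $\delta/\sqrt n$. Thus $\delta_{\mathcal F}^2=\delta_{\mathcal G}^2\asymp(\log\log n)/n$ satisfies B5 and the further requirement above. This gives $s_n^2\lesssim(\log\log n)/n$.

Each sample mean exceeds $\sqrt{(\log N)/n}$ with probability $N^{-1/2+o(1)}$, because standardized binomial tails are asymptotic to normal tails at levels $o(n^{1/6})$ (Feller, 1968, Chapter VII). The means are independent, so $S\ge\sqrt{(\log N)/n}$ with probability tending to one.

For $|x|\le w$, the empirical risk at $\hat g+x$ is $x^2+S(w-|x|)$. When $S>0$, this decreases strictly in $|x|$ up to $(S/2)\wedge w$. Hence, with probability tending to one,
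$$
\|\hat f_n-\hat f_0\|^2\ge\{(S/2)\wedge w\}^2\gtrsim\frac{\log n}{n}.
$$
Since $\kappa,L,M,c_\infty,\beta$ do not vary with $n$, this contradicts the asserted bound.

### 5.2 A corrected bound

The example exploits the dependence of $\hat f_0$ on the data. The next result accounts for that dependence.

**Theorem 3 ($L^2$ error without sample splitting).** Assume B1–B5. Let $\mathcal N\subset\mathcal F$ be a deterministic, finite, nonempty set with $\log|\mathcal N|\lesssim ns_n^2$. With probability at least $1-\eta$,
$$
\|\hat f_n-\hat f_0\|\lesssim s_n+\min_{f\in\mathcal N}\|\hat f_0-f\|.
$$

If $\mathcal F$ has a $\delta_{\mathcal F}$-net in $L^2(P)$ of log-cardinality $O(n\delta_{\mathcal F}^2)$, taking $\mathcal N$ to be that net gives the original conclusion $\|\hat f_n-\hat f_0\|\lesssim s_n$. This covers classes with metric entropy $O(\delta^{-1/\beta})$ at the radius $\delta_{\mathcal F}\asymp n^{-\beta/(2\beta+1)}$, including the Hölder and Sobolev balls considered by van der Laan (2026).

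With no entropy condition, we may take $\mathcal N=\{f_0\}$, where $f_0$ minimizes $R(\cdot;g_0)$. This gives $\|\hat f_n-f_0\|\lesssim s_n+\|\hat f_0-f_0\|$, the same bound for the true target that the original statement would give through the triangle inequality.

## 6 Conclusion

A regret bound stated up to constants can afford a factor of two in front of the expected supremum. Allowing that factor reduces the required concentration to a pointwise inequality for the exponential function. The critical-radius theorem then has a short proof with no prerequisites from concentration of measure. We have considered only bounded losses and independent observations.

## Appendix A: Proofs of main results

### A.1 Proof for Section 4

*Proof of Theorem 2.* In case 2, if $\rho>1$, the conclusion follows from $\Pr\{\operatorname{Reg}(\hat f_n)\le1\}\ge1-\eta$. So in that case assume $\rho\le1$. We may also assume that some $f$ has $\operatorname{Reg}(f)>\rho$. For each such $f$, define
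$$
h_f=\frac{\rho}{\operatorname{Reg}(f)}\{\ell(\cdot,f_0)-\ell(\cdot,f)\}.
$$
By A1 and A2,
$$
Ph_f=-\rho,\qquad\operatorname{Var}h_f(Z)\le c\rho,\qquad h_f-Ph_f\le4M.
$$

Let $\mathcal H$ consist of the functions $h_f-Ph_f$ in case 1, and of the functions $h_f$ in case 2. Then $\mathcal H$ lies in the star hull named in the hypothesis. Its members have squared norm at most $2c\rho$; in case 2 this uses $\rho^2\le c\rho$. Since $\rho\ge128K^2c\,\delta_n^2$, inequality (2) gives
$$
\mathfrak R_n(\mathcal H)\le K\delta_n\sqrt{2c\rho}\le\rho/8.
$$

Apply Theorem 1 to $\mathcal H$ with $B=4M$, $\sigma^2=c\rho$, $\lambda=1/\{8(c\vee M)\}$, and $u=\log(1/\eta)$. With probability at least $1-\eta$, every $f$ with $\operatorname{Reg}(f)>\rho$ satisfies
$$
P_nh_f=-\rho+(P_n-P)h_f\le-\rho+\frac\rho2+\frac\rho8+\frac\rho4<0.
$$
Each such $f$ then has larger empirical risk than $f_0$, so it is not $\hat f_n$. ∎

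### A.2 Proofs for Section 5

We need a two-coordinate form of Maurer's (2016) contraction inequality, and include its standard proof.

**Lemma 3 (Contraction).** Let $\psi_i,x_i,y_i$ be bounded real functions on a set $T$, with $|\psi_i(t)-\psi_i(t')|\le|x_i(t)-x_i(t')|+|y_i(t)-y_i(t')|$. Then
$$
\mathbb E\sup_T\sum_i\epsilon_i\psi_i\le2\,\mathbb E\sup_T\sum_i\epsilon_ix_i+2\,\mathbb E\sup_T\sum_i\epsilon_iy_i.
$$

*Proof.* Put $v_i=\epsilon_ix_i+\epsilon_i'y_i$, where the $\epsilon_i'$ are further independent signs. For real $p,q$, we have $|p|+|q|\le2\,\mathbb E|\epsilon_ip+\epsilon_i'q|$. Hence, for any bounded $a:T\to\mathbb R$,
$$
\begin{aligned}
\mathbb E\sup_T(a+\epsilon_i\psi_i)
&=\tfrac12\sup_{t,t'}\{a(t)+a(t')+\psi_i(t)-\psi_i(t')\}\\
&\le\tfrac12\,\mathbb E\sup_{t,t'}\{a(t)+a(t')+2|v_i(t)-v_i(t')|\}
=\mathbb E\sup_T(a+2v_i).
\end{aligned}
$$
In the last step, symmetry in $t,t'$ removes the absolute value, and $-v_i$ has the same law as $v_i$. Use this to replace each $\epsilon_i\psi_i$ by $2v_i$ in turn, conditionally on the other signs. Then split the supremum. ∎

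*Proof of Theorem 3.* Write $s=s_n$ and $\alpha=1-1/(2\beta)$. Then $\delta_{\mathcal F}\le s$ and $\delta_{\mathcal G}(\delta_{\mathcal G}+\varepsilon_{\rm nuis})\le s^{2-\alpha}$.

**Step 1: complexity.** Fix $f_*\in\mathcal N$ and an integer $k\ge1$. Let $\mathcal H$ consist of the functions $h_{f,g}=\ell_g(\cdot,f)-\ell_g(\cdot,f_*)$ with $\|f-f_*\|\le ks$ and $\|g-g_0\|\le\varepsilon_{\rm nuis}$. By B2 and B3, almost surely,
$$
|h_{f,g}|\lesssim|f-f_*|,\qquad|h_{f,g}-h_{f',g'}|\lesssim|f-f'|+(ks)^\alpha|g-g'|.
$$
The class $\mathcal F-\mathcal F$ is star-shaped by convexity. Lemma 3, applied conditionally on the data, and (2) give
$$
\mathfrak R_n(\mathcal H)\lesssim\mathfrak R_n(\mathcal F-\mathcal F,ks)+(ks)^\alpha\,\mathfrak R_n\bigl(\operatorname{star}(\mathcal G-\mathcal G),\delta_{\mathcal G}+\varepsilon_{\rm nuis}\bigr)\lesssim ks^2.
$$

**Step 2: concentration.** Apply Theorem 1 to $\mathcal H$ and $-\mathcal H$, with $B$ a sufficiently large constant, $\sigma\lesssim ks$, $\lambda=1/(2B\sqrt k)$, and $u=k+\log(4|\mathcal N|/\eta)$. By B5, $\eta<1/2$, and the assumption on $\mathcal N$, we have $u\lesssim kns^2$. The failure probabilities sum to at most $\eta/2$ over all $f_*$, all $k$, and both signs. Thus, with probability at least $1-\eta$, the event in B4 holds and
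$$
\sup_{h\in\mathcal H}|(P_n-P)h|\lesssim k^{3/2}s^2\qquad\text{for all }f_*\in\mathcal N,\ k\ge1.\tag{3}
$$

**Step 3: conclusion.** On this event, choose $f_*\in\mathcal N$ nearest to $\hat f_0$. Put $b=\|\hat f_0-f_*\|$ and $D=\|\hat f_n-\hat f_0\|$. If $D\le s+b$, we are done. Otherwise let $k=\lceil(D+b)/s\rceil\le2D/s$. Both $\hat f_n$ and $\hat f_0$ lie within $ks$ of $f_*$. By B1, the empirical optimality of $\hat f_n$, and (3),
$$
\kappa D^2\le(P_n-P)(h_{\hat f_0,\hat g}-h_{\hat f_n,\hat g})\lesssim k^{3/2}s^2\lesssim D^{3/2}s^{1/2}.
$$
Hence $D\lesssim s$. ∎
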